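\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the condition number bound for a two-level overlapping Schwarz method with energy-minimizing coarse basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the stable decomposition theorem of Wang, Chung, and Kim on a two-level overlapping Schwarz method for high contrast elliptic problems. The setting is theirs: linear finite elements on a shape regular mesh that resolves the coefficient, bounded overlap that does not reach past the neighboring subdomains, and coarse basis functions that minimize a relaxed energy on oversampling regions. Earlier proofs establish the decay of global basis functions, compare each of them with its localized version, and sum the errors by a further cutoff argument. These three steps are replaced by one duality identity and one energy comparison for a test function. The theorem is recovered for the original decomposition, with an exponential rate of the same form in the oversampling size. When that size is large enough, depending on the coefficient and the partition, the condition number is bounded independently of the contrast and the overlapping width. A second decomposition shows that the lifting constant in the original estimate is not needed for the condition number bound.
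\end{abstract}

\noindent\textbf{Key words.} overlapping Schwarz method, high contrast, energy minimization, localization, duality

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65N30, 65N55

\section{Introduction}
Let $\Omega\subset\mathbb{R}^r$ be a bounded polygonal or polyhedral domain and let $f\in L^2(\Omega)$. We study preconditioning for the linear finite element approximation of
\begin{equation}\label{model}
-\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\rho$ lies between two positive constants whose ratio, the contrast, may be very large. Schwarz methods can be made robust for such problems by building the coarse space from local eigenvalue problems \cite{GE,EGLW}.

Wang, Chung, and Kim \cite{WCK} take as coarse basis the relaxed energy minimizing functions of Chung, Efendiev, and Leung \cite{CEL}, computed on regions with $k$ layers of subdomains. Their main result \cite[Theorem 5.8]{WCK} is that, for $k$ large enough, a particular decomposition is stable with a constant independent of the contrast and the overlapping width. Their estimate also says how large $k$ must be: the effect of these two parameters is multiplied by $k^rE^{-(k-1)/2}$, with $E>1$ independent of both.

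The proof in \cite{WCK} follows the pattern of \cite{MP,CEL} and takes seven lemmas. It shows that each global basis function decays, deduces that the localized function is close to it, and uses another cutoff argument to bound the sum of the errors. A lifting lemma from \cite{CEL} then controls the coefficients of this sum. The same three localization steps appear in the abstract version of the theorem by Lu, Wang, Shu, and Peng \cite{LWSP}, and in the related analysis of Ye and Chung \cite{YC}. Kornhuber, Peterseim, and Yserentant \cite{KPY} have a shorter localization argument, but for different basis functions, which are generated by a Schwarz iteration. Basis functions of that iterative kind are used for preconditioning in \cite{WLL}.

In this paper we prove the theorem of \cite{WCK}, including its rate and under its assumptions, which are listed in Section~\ref{sec:basis}. We do not estimate any individual basis function. Instead we test the whole localization error against a function $w$ and move the local projections $Q_i$ onto $w$. All that remains is to bound the energy of $w-Q_iw$ in the subdomain at the center of the $i$th region. This function has minimal energy in the region, so a comparison with its own cutoff gives the bound. The sum over $i$ then needs only the Cauchy--Schwarz inequality and a count of the regions. We also show that a simpler choice of coefficients removes the lifting constant from the condition number bound.

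The ingredients have earlier sources. Measuring a localization error by pairing a source term with functions that are harmonic on a patch is the idea behind the super-localization method of Hauck and Peterseim \cite{HP}. The energy comparison is the hole-filling argument of Widman \cite{Widman}; see \cite{BD,LP} for recent uses of interior decay in finite element and multiscale methods. Lemma~\ref{lem:pu} is the usual partition of unity estimate, of which versions appear in \cite{WCK,LWSP,WLL}. The simpler choice of coefficients is the analogue of the one in \cite[Theorem 3.3]{KPY}. Our contribution is the way these ideas are combined to shorten the proof.

Section~\ref{sec:basis} recalls the coarse basis functions and Section~\ref{sec:prec} the preconditioner. Section~\ref{sec:loc} bounds the localization error, and Section~\ref{sec:cond} derives the stable decomposition and the condition number bound. The method itself is unchanged, and numerical results for it can be found in \cite{WCK}.

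\section{Energy minimizing coarse basis functions}\label{sec:basis}
Let $\mathcal{T}_h$ be a conforming, shape regular simplicial mesh of $\Omega$, and let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. We write $I^h$ for the nodal interpolant and put
\[
a(v,w)=\int_\Omega\rho\,\nabla v\cdot\nabla w\,dx,\qquad \|v\|_a^2=a(v,v).
\]
The mesh is assumed to resolve the coefficient, in the sense that
\begin{equation}\label{resolve}
\sup_\tau\rho\le C_\rho\inf_\tau\rho,\qquad\forall\tau\in\mathcal{T}_h.
\end{equation}
All regions below are unions of elements, and inclusions between them refer to their elements. For a region $R$, the space $V_0(R)$ consists of the functions in $V_h$ that vanish outside $R$.

Let $\{\Omega_i\}_{i=1}^N$ be a non-overlapping partition of $\Omega$. Two subdomains are neighbors if their closures meet. We set $\Omega_{i,0}=\Omega_i$ and obtain $\Omega_{i,k+1}$ by adding to $\Omega_{i,k}$ all neighbors of its subdomains. Let $N_k$ be the largest number of subdomains in any $\Omega_{i,k}$. Since $\Omega_l\subset\Omega_{i,k}$ if and only if $\Omega_i\subset\Omega_{l,k}$, each subdomain lies in at most $N_k$ of the regions $\Omega_{1,k},\dots,\Omega_{N,k}$.

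The overlapping subdomain $\Omega_i'$ is $\Omega_i$ enlarged by some layers of elements, and $n_0$ is the largest number of overlapping subdomains that share an element. We assume
\begin{equation}\label{overlap}
\Omega_i'\subset\Omega_{i,1},\qquad i=1,\dots,N,
\end{equation}
which is also used, implicitly, in \cite[Lemma 5.3]{WCK}. The overlap may be arbitrarily thin. Let $\theta_i$ be continuous piecewise linear functions such that $0\le\theta_i\le1$, $\theta_i$ vanishes outside $\Omega_i'$, and $\sum_i\theta_i=1$ at every node interior to $\Omega$. Then
\begin{equation}\label{split}
v=\sum_{i=1}^N I^h(\theta_iv),\qquad I^h(\theta_iv)\in V_0(\Omega_i'),\qquad\forall v\in V_h.
\end{equation}

With the piecewise constant weight $\omega=\sum_l|\nabla\theta_l|^2$, define
\[
a_i(v,w)=\int_{\Omega_i}\rho\,\nabla v\cdot\nabla w\,dx,\qquad
s_i(v,w)=\int_{\Omega_i}\rho\,\omega\,vw\,dx,\qquad \|v\|_{s_i}^2=s_i(v,v).
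\]
These two forms are positive semidefinite on $V_h|_{\Omega_i}$, so they have a common orthogonal basis. We normalize in $\|\cdot\|_{s_i}$ those basis vectors on which $s_i$ does not vanish. They are the eigenfunctions $\phi_j^{(i)}$ of
\[
a_i(\phi_j^{(i)},w)=\lambda_j^{(i)}s_i(\phi_j^{(i)},w),\qquad\forall w\in V_h|_{\Omega_i}.
\]
Given a tolerance $\Lambda>0$, let $j=1,\dots,l_i$ be the indices with $\lambda_j^{(i)}<\Lambda$, and put
$\pi_iv=\sum_{j=1}^{l_i}s_i(v,\phi_j^{(i)})\phi_j^{(i)}$.
Expansion in the common basis gives $\|v\|_{s_i}^2=\sum_j s_i(v,\phi_j^{(i)})^2$ and $a_i(v,v)\ge\sum_j\lambda_j^{(i)}s_i(v,\phi_j^{(i)})^2$, where the sums run over all eigenfunctions. Hence
\begin{equation}\label{spectral}
\|\pi_iv\|_{s_i}^2\le\|v\|_{s_i}^2\le\|\pi_iv\|_{s_i}^2+\Lambda^{-1}a_i(v,v).
\end{equation}

The auxiliary space $V_{aux}$ consists of the tuples $\Phi=(\Phi_1,\dots,\Phi_N)$ with $\Phi_i=\sum_{j=1}^{l_i}c_{ij}\phi_j^{(i)}$. It carries the inner product $s(\Phi,\Phi')=\sum_is_i(\Phi_i,\Phi_i')$, with norm $\|\cdot\|_s$, and we write $\pi v=(\pi_1v,\dots,\pi_Nv)$. The relaxed energy is given by
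\[
b_i(v,w)=a_i(v,w)+s_i(\pi_iv,\pi_iw),\qquad b(v,w)=\sum_{i=1}^Nb_i(v,w)=a(v,w)+s(\pi v,\pi w).
\]
The form $b$ is an inner product on $V_h$, and $b_i$ depends only on restrictions to $\Omega_i$. We write $\|\cdot\|_b$ and $\|\cdot\|_{b_i}$ for the associated norm and seminorms. For a union $R$ of subdomains, $\|v\|_{b(R)}^2=\sum_{\Omega_l\subset R}\|v\|_{b_l}^2$.

Fix an oversampling size $k\ge0$. The oversampling region $\widetilde\Omega_i$ is the union of all $\Omega_l'$ with $\Omega_l\subset\Omega_{i,k}$, and $\widetilde V_i=V_0(\widetilde\Omega_i)$. By \eqref{overlap}, $\widetilde\Omega_i\subset\Omega_{i,k+1}$. The global basis function $\psi_j^{(i)}$ and its localized version $\Psi_{j,ms}^{(i)}$ minimize
\[
a(\psi,\psi)+\|\pi_i\psi-\phi_j^{(i)}\|_{s_i}^2+\sum_{l\ne i}\|\pi_l\psi\|_{s_l}^2
\]
over $V_h$ and over $\widetilde V_i$, respectively. Equivalently,
\begin{align}
b(\psi_j^{(i)},v)&=s_i(\phi_j^{(i)},\pi_iv),\qquad\forall v\in V_h,\label{global}\\
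b(\Psi_{j,ms}^{(i)},v)&=s_i(\phi_j^{(i)},\pi_iv),\qquad\forall v\in\widetilde V_i.\label{local}
\end{align}
For $\Phi\in V_{aux}$ with coefficients $c_{ij}$, we put
\[
G\Phi=\sum_{i,j}c_{ij}\psi_j^{(i)},\qquad G_{ms}\Phi=\sum_{i,j}c_{ij}\Psi_{j,ms}^{(i)}.
\]
The ranges of $G$ and $G_{ms}$ are denoted by $V_{glb}$ and $V_{ms}$. By \eqref{global},
\begin{equation}\label{G}
b(G\Phi,w)=s(\Phi,\pi w),\qquad\forall w\in V_h.
\end{equation}

\section{The two-level Schwarz preconditioner}\label{sec:prec}
Let $A$ be the stiffness matrix of $a$ on $V_h$. The preconditioner of \cite{WCK} is
\[
M_{ms}^{-1}=\sum_{i=1}^NR_i^TA_i^{-1}R_i+R_{0,ms}^TA_{0,ms}^{-1}R_{0,ms}.
\]
Here $A_i$ and $A_{0,ms}$ are the stiffness matrices on $V_0(\Omega_i')$ and $V_{ms}$, and $R_i^T$ and $R_{0,ms}^T$ represent the inclusions of these spaces in $V_h$. Thus $P=M_{ms}^{-1}A$ is the sum of the $a$-orthogonal projections onto these $N+1$ subspaces. The standard identity of additive Schwarz theory \cite[Chapter 2]{TW} states that
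\begin{equation}\label{schwarz}
a(P^{-1}u,u)=\min\Big\{\sum_{i=0}^Na(v_i,v_i)\;:\;u=\sum_{i=0}^Nv_i,\ v_0\in V_{ms},\ v_i\in V_0(\Omega_i')\text{ for }i\ge1\Big\}.
\end{equation}
At most $n_0+1$ of the $v_i$ are nonzero on any element, so $a(u,u)\le(n_0+1)\sum_ia(v_i,v_i)$ and $\lambda_{\max}(P)\le n_0+1$. A lower bound for $\lambda_{\min}(P)$ follows from one stable decomposition of each $u$.

\section{Analysis of the localization error}\label{sec:loc}
We begin with the stability of the splitting \eqref{split} on each subdomain.

\begin{lemma}\label{lem:pu}
Let $K=C_In_0^2(1+\Lambda^{-1})$, where $C_I\ge1$ is a suitable constant depending only on $r$, the shape regularity, and $C_\rho$. For every $v\in V_h$, every subdomain $\Omega_j$, and every index set $S$,
\[
\Big\|\sum_{l\in S}I^h(\theta_lv)\Big\|_{b_j}^2\le K\|v\|_{b_j}^2,\qquad
\sum_{l=1}^N\|I^h(\theta_lv)\|_{b_j}^2\le K\|v\|_{b_j}^2.
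\]
\end{lemma}

\begin{proof}
Put $v_l=I^h(\theta_lv)$ and $\|w\|_\tau^2=\int_\tau\rho\,(|\nabla w|^2+\omega w^2)\,dx$. By \eqref{spectral},
\begin{equation}\label{equiv}
\|w\|_{b_j}^2\le\sum_{\tau\subset\Omega_j}\|w\|_\tau^2\le(1+\Lambda^{-1})\|w\|_{b_j}^2,\qquad\forall w\in V_h.
\end{equation}
The $L^2(\tau)$ norm of a linear function is equivalent to the scaled Euclidean norm of its nodal values. Therefore $\|I^h(gv)\|_{L^2(\tau)}\le C\max_\tau|g|\,\|v\|_{L^2(\tau)}$ for continuous $g$. We apply this with $g=\theta_l$ and with $g=\theta_l-\theta_l(x_\tau)$, where $x_\tau$ is a vertex of $\tau$. In the second case $v_l=\theta_l(x_\tau)v+I^h(gv)$ and $|g|\le\operatorname{diam}(\tau)|\nabla\theta_l|$ on $\tau$. With the inverse inequality we get
\[
\|v_l\|_{L^2(\tau)}\le C\|v\|_{L^2(\tau)},\qquad
\|\nabla v_l\|_{L^2(\tau)}\le\|\nabla v\|_{L^2(\tau)}+C|\nabla\theta_l|\,\|v\|_{L^2(\tau)}.
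\]
Since $\omega\ge|\nabla\theta_l|^2$ is constant on $\tau$, \eqref{resolve} gives $\|v_l\|_\tau^2\le C_I\|v\|_\tau^2$. At most $n_0$ of the $v_l$ are nonzero on $\tau$, so both $\|\sum_{l\in S}v_l\|_\tau^2$ and $\sum_l\|v_l\|_\tau^2$ are at most $C_In_0^2\|v\|_\tau^2$. Now sum over $\tau\subset\Omega_j$ and use \eqref{equiv}.
\end{proof}

Let $Q_i$ be the $b$-orthogonal projection of $V_h$ onto $\widetilde V_i$. The next lemma is the only decay estimate we need.

\begin{lemma}\label{lem:interior}
For every $w\in V_h$ and every $i$,
\[
\|w-Q_iw\|_{b_i}^2\le(1-K^{-1})^{\lceil k/2\rceil}\,\|w\|_{b(\Omega_{i,k+1})}^2.
\]
\end{lemma}

\begin{proof}
Put $z=w-Q_iw$ and $F(n)=\|z\|_{b(\Omega_{i,n})}^2$. For $v\in\widetilde V_i$, orthogonality gives $\|z\|_b^2\le\|z-v\|_b^2$. If $v$ vanishes outside $\Omega_{i,n}$, the subdomains outside $\Omega_{i,n}$ contribute equally to both sides, and so
\begin{equation}\label{compare}
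F(n)\le\|z-v\|_{b(\Omega_{i,n})}^2.
\end{equation}
The choice $v=-Q_iw$ gives $F(k+1)\le\|w\|_{b(\Omega_{i,k+1})}^2$.

For $1\le j\le k$, choose $v=\sum_{\Omega_l\subset\Omega_{i,j}}I^h(\theta_lz)\in\widetilde V_i$. By \eqref{overlap} and \eqref{split}, $v$ vanishes outside $\Omega_{i,j+1}$, while $z-v=\sum_{\Omega_l\not\subset\Omega_{i,j}}I^h(\theta_lz)$ vanishes on $\Omega_{i,j-1}$. Thus \eqref{compare} and Lemma~\ref{lem:pu} give
\[
F(j+1)\le K\big(F(j+1)-F(j-1)\big),\qquad\text{that is,}\qquad F(j-1)\le(1-K^{-1})F(j+1).
\]
Applying this for the $\lceil k/2\rceil$ odd values of $j$ in $[1,k]$, and using that $F$ is nondecreasing, we obtain $F(0)\le(1-K^{-1})^{\lceil k/2\rceil}F(k+1)$.
\end{proof}

Duality now bounds the error for all linear combinations of basis functions at once.

\begin{lemma}\label{lem:loc}
Let $\varepsilon_k^2=N_{k+1}(1-K^{-1})^{\lceil k/2\rceil}$. Then
\[
\|G\Phi-G_{ms}\Phi\|_b\le\varepsilon_k\|\Phi\|_s,\qquad\forall\Phi\in V_{aux}.
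\]
\end{lemma}

\begin{proof}
Let $w\in V_h$. Since $\Psi_{j,ms}^{(i)}\in\widetilde V_i$, \eqref{local} gives
$b(\Psi_{j,ms}^{(i)},w)=b(\Psi_{j,ms}^{(i)},Q_iw)=s_i(\phi_j^{(i)},\pi_iQ_iw)$.
Together with \eqref{G}, this yields the identity
\[
b(G\Phi-G_{ms}\Phi,w)=\sum_{i=1}^Ns_i\big(\Phi_i,\pi_i(w-Q_iw)\big).
\]
The right hand side is at most $\|\Phi\|_s\big(\sum_i\|w-Q_iw\|_{b_i}^2\big)^{1/2}$. Each subdomain lies in at most $N_{k+1}$ of the regions $\Omega_{i,k+1}$, so Lemma~\ref{lem:interior} bounds this by $\varepsilon_k\|\Phi\|_s\|w\|_b$. Take $w=G\Phi-G_{ms}\Phi$.
\end{proof}

\section{Analysis of the condition number}\label{sec:cond}
Two constants determine how large $k$ must be. The first is the smallest $C_p$ such that
\begin{equation}\label{Cp}
\|\pi v\|_s^2\le C_p\|v\|_a^2,\qquad\forall v\in V_h.
\end{equation}
By \eqref{spectral} and the Friedrichs inequality $\|v\|_{L^2(\Omega)}^2\le C_F\|\nabla v\|_{L^2(\Omega)}^2$, we have
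\begin{equation}\label{Cpbound}
C_p\le C_F\,\sup_\Omega(\rho\,\omega)\big/\inf_\Omega\rho.
\end{equation}
The second is the lifting constant, the smallest $D$ such that each $\Phi\in\pi V_h$ equals $\pi y$ for some $y\in V_h$ with $\|y\|_b^2\le D\|\Phi\|_s^2$. It is finite because the spaces are finite dimensional.

Given $u\in V_h$, we consider two choices of $\Phi\in V_{aux}$, each with its own constant $\Gamma$.
\begin{itemize}
\item[(a)] $\Phi=\pi u$, and $\Gamma=C_p$.
\item[(b)] $\Phi$ is the element of $\pi V_h$ with $G\Phi=u_0$, where $u_0$ is the $a$-orthogonal projection of $u$ onto $V_{glb}$, and $\Gamma=D(1+C_p)$.
\end{itemize}
Choice (b) is well defined because, by \eqref{G}, the kernel of $G$ is the $s$-orthogonal complement of $\pi V_h$. When the $\psi_j^{(i)}$ form a basis of $V_{glb}$, as in \cite{WCK}, we have $\pi V_h=V_{aux}$ and (b) is exactly the choice made there. In either case we set
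\begin{equation}\label{decomp}
u_{ms}=G_{ms}\Phi\in V_{ms},\qquad u_i=I^h\big(\theta_i(u-u_{ms})\big)\in V_0(\Omega_i'),
\end{equation}
so that $u=u_{ms}+\sum_iu_i$ by \eqref{split}.

\begin{lemma}\label{lem:coef}
For both choices, $\|u-G\Phi\|_b\le\|u\|_a$ and $\|\Phi\|_s^2\le\Gamma\|u\|_a^2$.
\end{lemma}

\begin{proof}
For (a), \eqref{G} gives $b(u-G\pi u,w)=a(u,w)\le\|u\|_a\|w\|_b$ for all $w\in V_h$. This proves the first bound, and the second is \eqref{Cp}.

For (b), \eqref{G} shows that $w$ is $b$-orthogonal to $V_{glb}$ exactly when $\pi w=0$, and for such $w$ we have $b(\cdot,w)=a(\cdot,w)$. Hence the $b$-orthogonal projection of $u$ onto $V_{glb}$ equals $u_0$, and $\|u-u_0\|_b=\|u-u_0\|_a\le\|u\|_a$. With $y$ as in the definition of $D$,
\[
\|\Phi\|_s^2=s(\Phi,\pi y)=b(u_0,y)\le D^{1/2}\|u_0\|_b\|\Phi\|_s.
\]
Therefore $\|\Phi\|_s^2\le D\|u_0\|_b^2\le D(1+C_p)\|u_0\|_a^2\le\Gamma\|u\|_a^2$.
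\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:basis}, for every $k\ge0$, every $u\in V_h$, and either choice {\rm(a)} or {\rm(b)}, the decomposition \eqref{decomp} satisfies
\begin{equation}\label{main}
\sum_{i=1}^Na(u_i,u_i)+a(u_{ms},u_{ms})\le(K+4)\big(1+\varepsilon_k\Gamma^{1/2}\big)^2a(u,u).
\end{equation}
For all sufficiently large $k$ we have $\varepsilon_k^2\Gamma\le1$, and the constant in \eqref{main} is then at most
\[
C_0^2=4(K+4)=4C_In_0^2(1+\Lambda^{-1})+16,
\]
which is independent of the contrast and the overlapping width.
\end{theorem}

\begin{proof}
Put $t=1+\varepsilon_k\Gamma^{1/2}$. By Lemmas~\ref{lem:loc} and~\ref{lem:coef},
\[
\|u-u_{ms}\|_b\le\|u-G\Phi\|_b+\|G\Phi-G_{ms}\Phi\|_b\le t\|u\|_a.
\]
It follows that $\|u_{ms}\|_a\le(1+t)\|u\|_a\le2t\|u\|_a$. The second bound of Lemma~\ref{lem:pu}, summed over the subdomains, gives
\[
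\sum_{i=1}^Na(u_i,u_i)\le K\|u-u_{ms}\|_b^2\le Kt^2\|u\|_a^2.
\]
These two estimates prove \eqref{main}. Finally, $\varepsilon_k\to0$ as $k\to\infty$, since $N_{k+1}\le N$.
\end{proof}

With choice (b), this is \cite[Theorem 5.8]{WCK}. To compare the rates, suppose that $N_k\le C_Nk^r$ for $k\ge1$, which is the count behind the factor $k^r$ in \cite[Lemma 5.5]{WCK}. For $k=2m+1$ and $E=1+K^{-1}$, we have $1-K^{-1}\le E^{-1}$, and so
\[
\varepsilon_k^2\Gamma\le C_N(k+1)^rE^{-(m+1)}D(1+C_p).
\]
This has the form of the bound in \cite[Lemma 5.7]{WCK}, without its prefactor $(1+\Lambda^{-1})^2$. Our $D$ is no larger than the constant used there. By \eqref{Cpbound}, the same is true of $C_p$, up to factors depending on $C_F$ and $C_\rho$.

For the condition number we are free to use choice (a), in which $D$ does not occur.

\begin{corollary}
Under the assumptions of Section~\ref{sec:basis}, for every $k\ge0$,
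\[
\kappa(M_{ms}^{-1}A)\le(n_0+1)(K+4)\big(1+\varepsilon_kC_p^{1/2}\big)^2.
\]
If in addition $N_n\le C_Nn^r$ for all $n\ge1$, then $\kappa(M_{ms}^{-1}A)\le4(n_0+1)(K+4)$ as soon as
\[
k\ge4K\log\big(C_N(4rK)^r(1+C_p)\big).
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{schwarz}, the estimate $\lambda_{\max}(P)\le n_0+1$, and Theorem~\ref{thm:main} with choice (a). For the second, $(k+1)^re^{-k/(4K)}\le(4rK)^r$ gives
\[
\varepsilon_k^2\le C_N(k+1)^re^{-k/(2K)}\le C_N(4rK)^re^{-k/(4K)},
\]
so $\varepsilon_k^2C_p\le1$ for the stated $k$.
\end{proof}

As in \cite{WCK}, the sufficient oversampling size depends on $\rho$ and on the partition of unity. By \eqref{Cpbound}, under the growth condition on $N_n$ this dependence is at most logarithmic in the contrast and in $\sup_\Omega\omega$. We do not claim a bound that is independent of the contrast for a fixed $k$.

\end{document}
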